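# Superlinear convergence of the extragradient method with two step sizes for pseudomonotone variational inequalities with regular bang-bang solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider pseudomonotone variational inequalities over a box in $L^2$, of the kind that arise in optimal control and differential games. The operator is assumed to be smoothing and differentiable at the solution, and the solution to be bang-bang with finitely many simple switches. We give a rule for the two step sizes of the extragradient method, based on past operator values only, under which the method converges with R-order greater than one from suitable ramp-shaped starting points. A safeguarded version constructs such a point from an arbitrary feasible one and reaches accuracy $\varepsilon$ after $O(\log\log(1/\varepsilon))$ operator evaluations. For convex minimization with a Hessian that is positive definite at the switching times, step sizes alone give this complexity to the ordinary gradient projection method from every feasible Lipschitz starting point. In the worst case no deterministic method improves the order $\log\log(1/\varepsilon)$, even if it evaluates derivatives of the operator.

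## 1 Introduction and preliminaries

This paper asks how fast a projection method can be made by choosing its step sizes. The problem under study is

$$\text{find } p\in C \text{ such that } \langle Mp,z-p\rangle\ge 0,\quad \forall z\in C, \tag{VIP}$$

where $C$ is a closed convex subset of a real Hilbert space $\mathcal H$. The operator $M:C\to\mathcal H$ is called *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for all $x,y\in C$. With $P_C$ the metric projection, we consider the iteration

$$v_n=P_C(x_n-\lambda_nMx_n),\qquad x_{n+1}=P_C(x_n-\eta_nMv_n),\qquad \lambda_n,\eta_n\ge0. \tag{1.1}$$

It is the extragradient method of Korpelevich (1976) when $\lambda_n=\eta_n$, and the gradient projection method when $\lambda_n=0$.

Tan et al. (2021) gave the subgradient extragradient method of Censor et al. (2011) two step sizes with a fixed ratio $\beta$, and let them vary non-monotonically. They proved strong convergence without a rate. Their experiments, which include a bang-bang control problem, indicate that a suitable $\beta\ne1$ is faster. This leaves open how much can be gained from two step sizes.

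Bang-bang problems are a hard test for this question, because the operator is compact and hence not strongly monotone. Preininger and Vuong (2018) obtained sublinear estimates for gradient projection, and Vuong and Shehu (2019) proved strong convergence of an extragradient-type method. For minimization problems, conditional gradient methods converge linearly under a quadratic growth condition (Dunn 1979; Kunisch and Walter 2021). The faster rates that we know of are for Newton-type methods (Preininger et al. 2019; Wachsmuth and Wachsmuth 2025).

Recent work on extragradient step sizes for other problem classes gives polynomial rates. Wu et al. (2026) obtain nearly $O(1/n)$ for unconstrained biaffine games, and Shen and Kılınç-Karzan (2026) obtain $o(n^{-1/2})$ for monotone problems with adaptive steps.

Our results concern smoothing operators on a box, with a solution that has finitely many simple switches; see Conditions (C1)–(C3) below.

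1. A derivative-free choice of $\lambda_n,\eta_n$ gives (1.1) an R-order greater than one from suitable ramp-shaped starting points (Theorem 2.1).
2. A safeguard and one re-initialization of the retained sequence make this global, with complexity $O(\log\log(1/\varepsilon))$ (Theorem 2.2).
3. For convex minimization under the definiteness condition (C4), no re-initialization is needed. A gradient projection orbit from any feasible Lipschitz point attains this complexity (Theorem 2.3).
4. The order $\log\log(1/\varepsilon)$ is optimal among deterministic methods (Theorem 2.4). With bounded steps and a Lipschitz starting point, the $L^1$ error of (1.1) is at least of order $1/n$ (Proposition 2.1).

The step size rule uses known ideas. Estimating eigenvalues from past iterates and using their reciprocals in a sweep of steps goes back to hybrid Richardson methods (Nachtigal et al. 1992) and to Fletcher (2012); Porta et al. (2015) adapted it to bound constraints. Our least squares problem is of the type used by Scieur et al. (2016), and our safeguard is a watchdog (Chamberlain et al. 1982).

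The new observation is that near a bang-bang solution, (1.1) maps ramps to ramps and acts almost linearly on their rescaled offsets. Pseudomonotonicity puts the spectrum of the relevant matrix in the closed right half-plane, and two nonnegative step sizes can cancel any nonzero conjugate pair there to arbitrary accuracy. After this cancellation, one very long step is harmless.

Throughout, $\Omega\subset\mathbb R$ is a finite union of disjoint compact intervals, one for each control component, and

$$\mathcal H=L^2(\Omega),\qquad C=\{x\in\mathcal H:|x(t)|\le1\text{ a.e.}\}.$$

Boxes with other constant bounds reduce to this one by an affine change of variables. We have $(P_Cx)(t)=\operatorname{clip}x(t)$, where $\operatorname{clip}s=\max\{-1,\min\{1,s\}\}$. The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$ denote the $L^2$, $L^1$ and Euclidean norms. Since $\|x-y\|^2\le2\|x-y\|_1$ on $C$, our $L^1$ estimates also give $L^2$ estimates. The space $X$ of Lipschitz functions on $\Omega$ has the norm $\|f\|_X=\|f\|_\infty+\|f'\|_\infty$.

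Two standard inequalities will be needed.

**Lemma 1.1** *Let $z,y\in C$, $\lambda>0$ and $\bar z=P_C(z-\lambda Mz)$.*

(i) (Korpelevich 1976; Khobotov 1987) *If $\lambda\|Mz-M\bar z\|\le\mu\|z-\bar z\|$ and $z^+=P_C(z-\lambda M\bar z)$, then*
$$\|z^+-y\|^2\le\|z-y\|^2-(1-\mu^2)\|z-\bar z\|^2-2\lambda\langle M\bar z,\bar z-y\rangle .$$

(ii) (Beck and Teboulle 2009) *If $M$ is the gradient of a convex function $J$ and is $(1/\lambda)$-Lipschitz on $C$, then*
$$2\lambda\,(J(\bar z)-J(y))\le\|z-y\|^2-\|\bar z-y\|^2 .$$

## 2 Main results

We impose the following conditions. They are checked for control problems and games in Sect. 3.

**(C1)** The operator $M:C\to X$ is pseudomonotone, and $\|Mx-My\|_X\le L\|x-y\|_1$ for all $x,y\in C$.

**(C2)** The (VIP) has a solution $p$ whose switching function $\sigma=Mp$ has a Lipschitz derivative. The zeros $t_1,\dots,t_k$ of $\sigma$, where $k\ge1$, are interior to $\Omega$, and $\rho_i:=|\sigma'(t_i)|>0$.

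**(C3)** There is a Lipschitz function $K:\Omega\times\Omega\to\mathbb R$, with integral operator $\mathcal K$, such that
$$\|Mx-Mp-\mathcal K(x-p)\|_\infty\le L\|x-p\|_1^2,\quad\forall x\in C .$$

Thus $p=-\operatorname{sign}\sigma$. Define a vector $[f]\in\mathbb R^k$ for $f\in X$, and a $k\times k$ matrix $A$, by

$$[f]_i=\frac{f(t_i)}{\sqrt{\rho_i}},\qquad A_{ij}=\frac{2K(t_i,t_j)}{\sqrt{\rho_i\rho_j}} .$$

The quantities $t_i,\rho_i,K,A$ appear only in the analysis. For $w\in X$ and $h>0$, we call

$$R(w,h):=P_C(-w/h)$$

a *ramp of width $h$*.

### 2.1 A step size rule with a superlinear local rate

The algorithm stores an iterate $x$ and a number $g>0$. For $a,b\ge0$, let $E(a,b)$ denote the update

$$v=P_C\Big(x-\frac agMx\Big),\qquad x\leftarrow P_C\Big(x-\frac bgMv\Big),\qquad g\leftarrow\frac g{1+b}.$$

This is one iteration of (1.1). The number $g$ only sets the scale of the step sizes.

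---

**Algorithm 2.1**

**Initialization:** Take $x_0\in C$, $h_0\in(0,1)$ and an integer $m\ge1$. Put $x=x_0$ and $h=h_0$.

**Iterative Steps:** Repeat the following *sweep*.

**Step 1.** Put $g=h$, $x^0=x$ and $S=\{t:|x^0(t)|<1\}$. Apply $E(0,1)$ a total of $m+1$ times, obtaining $x^1,\dots,x^{m+1}$. Let $d_j=2^j(Mx^{j+1}-Mx^j)$ for $0\le j\le m$.

**Step 2.** Compute the solution $c\in\mathbb R^{m+1}$ of
$$\min\Big\{\int_S\Big(\sum_{j=0}^mc_jd_j\Big)^2dt+h^{13/3}|c|^2\ :\ \sum_{j=0}^mc_j=1\Big\}. \tag{2.1}$$
Factor $q_c(z):=\sum_jc_j(1-z)^j$ as $\prod_{l=1}^m(1-\theta_lz)$, allowing $\theta_l=0$. Put $\alpha_l=\max\{|\operatorname{Re}\theta_l|,h\}$.

**Step 3.** For each real $\theta_l$, apply $E(0,\alpha_l)$. For each nonreal pair $\theta_l,\bar\theta_l$, apply
$$E\Big(\frac{\nu_l}{2\alpha_l},\ 2\alpha_l+\nu_l\Big),\qquad \nu_l=\alpha_l^2+(\operatorname{Im}\theta_l)^2 .$$

**Step 4.** Apply $E(0,\max\{gh^{-3/2}-1,0\})$, and replace $h$ by $h^{3/2}$.

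---

The *real version* of the algorithm applies $E(0,\alpha_l)$ for every $l$ in Step 3, and is therefore a gradient projection method. In either version, a sweep takes at most $2m+2$ iterations and $2m+2$ evaluations of $M$.

We begin with the matrix $A$. Part (i) below adapts the first-order necessary condition for pseudomonotonicity of Karamardian et al. (1993).

**Lemma 2.1** *Suppose that (C1)–(C3) hold, and let $\Pi$ be the orthogonal projection onto $\ker A$.*

(i) *$\langle Ay,y\rangle\ge0$ for all $y\in\mathbb R^k$.*

(ii) *$\Pi A=A\Pi=0$, the restriction of $A$ to its range is invertible, and $I+A$ is invertible.*

(iii) *Let $\theta\in\mathbb C$ and $\theta^*=|\operatorname{Re}\theta|+i\operatorname{Im}\theta$. Then $|(I-\theta^*A)y|\le|(I-\theta A)y|$ for all $y\in\mathbb C^k$. If $A$ is symmetric, this also holds with $\theta^*=|\operatorname{Re}\theta|$.*

*Proof* (i) Let $\|u\|_\infty\le1/2$ and $\langle\sigma,u\rangle=0$. For small $s>0$, put
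$$x_s=(1-s)p,\qquad u_s=u-\frac{\langle Mx_s,u\rangle}{\langle Mx_s,p\rangle}\,p .$$
Since $\langle\sigma,p\rangle=-\|\sigma\|_1\ne0$, we have $u_s\to u$ uniformly as $s\to0$. Hence $x_s+su_s\in C$ for small $s$. As $\langle Mx_s,u_s\rangle=0$, pseudomonotonicity and (C3) give
$$0\le\langle M(x_s+su_s)-Mx_s,u_s\rangle=s\langle\mathcal Ku_s,u_s\rangle+O(s^2).$$
By scaling, $\langle\mathcal Ku,u\rangle\ge0$ for every bounded $u$ orthogonal to $\sigma$.

Apply this to
$$u=\sum_i\frac{y_i}{2r\sqrt{\rho_i}}\mathbf 1_{[t_i-r,t_i+r]}-\kappa_rp,$$
where $\kappa_r$ is chosen so that $\langle\sigma,u\rangle=0$. Since $\sigma(t_i)=0$, we have $\kappa_r\to0$ as $r\to0$. Therefore $\langle\mathcal Ku,u\rangle\to\frac12\langle Ay,y\rangle$.

(ii) By (i), $A+A^{\mathsf T}$ is positive semidefinite. So either of $Ay=0$ and $A^{\mathsf T}y=0$ implies $(A+A^{\mathsf T})y=0$. Thus $\ker A=\ker A^{\mathsf T}$ is the orthogonal complement of the range of $A$. Also, $\langle(I+A)y,y\rangle\ge|y|^2$.

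(iii) Write $\bar y^{\mathsf T}Ay=\xi+i\omega$. Then $\xi\ge0$, and $\omega=0$ if $A$ is symmetric. Both claims follow from
$$|(I-\theta A)y|^2=|y|^2-2\xi\operatorname{Re}\theta+2\omega\operatorname{Im}\theta+|\theta|^2|Ay|^2 .\qquad\square$$

Fix disjoint closed intervals $I_i\subset\Omega$, centered at $t_i$, on which $\sigma'/\sigma'(t_i)\in[3/4,5/4]$. Choose $r_0>0$ such that $r_0\le\min_i\rho_i/4$ and $|\sigma|\ge2r_0$ outside these intervals. Let
$$\mathcal W=\{w\in X:\|w-\sigma\|_X\le r_0\},\qquad N(w)=\max_i|w(t_i)| .$$
Every $w\in\mathcal W$ satisfies $w'/\sigma'(t_i)\in[1/2,3/2]$ a.e. on $I_i$. Outside $\bigcup_iI_i$, it has the sign of $\sigma$ and modulus at least $r_0$.

We also use the following formula, valid for $\kappa\in\mathbb R$ and $g>0$ because $\operatorname{clip}$ is odd:

$$\int_{\mathbb R}\Big(\operatorname{clip}\Big(-\frac{\kappa+\sigma'(t_i)s}{g}\Big)+\operatorname{sign}(\sigma'(t_i)s)\Big)ds=-\frac{2\kappa}{\rho_i}. \tag{2.2}$$

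**Lemma 2.2** *Suppose that (C1)–(C3) hold.*

(i) *If $w,f\in\mathcal W$, $N(w),N(f)\le g/5$ and $a\ge0$, then*
$$P_C\Big(R(w,g)-\frac agf\Big)=R\Big(\frac{w+af}{1+a},\frac g{1+a}\Big). \tag{2.3}$$

(ii) *There is $c_1>0$ such that the following holds for all small $h$. If $w\in\mathcal W$, $N(w)\le h$, $0<g\le h$ and $x=R(w,g)$, then*
$$\|x-p\|_1\le c_1h,\qquad |[Mx]+A[w]|\le c_1h\,(h+\|w-\sigma\|_X).$$

*Proof* (i) The identity is immediate where $|w(t)|\le g$. Suppose that $|w(t)|>g$. If $t\in I_i$, then $\frac32\rho_i|t-t_i|>\frac45g$, so $\frac12\rho_i|t-t_i|>g/5$. Hence $w(t)$ and $f(t)$ both have the sign of $\sigma(t)$. The same is true outside $\bigcup_iI_i$. Both sides of (2.3) therefore equal $p(t)$.

(ii) Let $U_i=\{t:|t-t_i|\le4h/\rho_i\}$, which lies in $I_i$ for small $h$. Outside $\bigcup_iU_i$, the function $w$ has the sign of $\sigma$ and $|w|\ge h$. So $x=p$ there, which gives the first estimate.

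Let $\ell(t)=w(t_i)+\sigma'(t_i)(t-t_i)$. Since $\sigma'$ is Lipschitz, $|w-\ell|\le\xi$ on $U_i$ for some $\xi=O(h(h+\|w-\sigma\|_X))$. Extend $x|_{U_i}$ to $\mathbb R$ by $-\operatorname{sign}(\sigma'(t_i)(t-t_i))$, which equals $\operatorname{clip}(-\ell/g)$ off $U_i$. The extension lies between the two functions $\operatorname{clip}(-(\ell\pm\xi)/g)$. By (2.2),
$$\int_{U_i}(x-p)\,dt=-\frac{2w(t_i)}{\rho_i}+O(\xi).$$
Finally, (C3) and the Lipschitz continuity of $K$ give
$$(Mx)(t_j)=\sum_iK(t_j,t_i)\int_{U_i}(x-p)\,dt+O(h^2).$$
Division by $\sqrt{\rho_j}$ proves the second estimate. $\square$

Put $B=\max\{1,2Lc_1\}$. In the next two lemmas, the constants in $O(\cdot)$ depend only on the problem and on $m$.

**Lemma 2.3** *Suppose that (C1)–(C3) hold. There is $\delta_0\in(0,1]$ with the following property for all small $h$. Let $x=R(u,g)$ and $y=[u]/g$, where*
$$h^{3/2}\le g\le h,\qquad\|u-\sigma\|_X\le Bh^{2/3},\qquad|y|\le\delta_0 .$$
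*Then, for all $a,b\ge0$, the update $E(a,b)$ produces $R(u^+,g^+)$ with*
$$u^+=\frac{u+bMv}{1+b},\qquad g^+=\frac g{1+b}.$$
*Moreover, $\|x-p\|_1\le c_1h$, $\|v-p\|_1\le c_1h$, $\|u^+-\sigma\|_X\le Bh^{2/3}$, and*
$$\frac{[u^+]}{g^+}=y-\frac b{1+a}A(I-aA)y+O\Big(\frac bg\,h^{5/3}\Big). \tag{2.4}$$

*Proof* Choose $\delta_0$ so that $\delta_0\max\{1,\|A\|\}^2\max_i\sqrt{\rho_i}\le1/10$, and take $h$ so small that $Bh^{2/3}\le r_0$. Then $N(u)\le g/10$. Lemma 2.2(ii) and (C1) give
$$\|Mx-\sigma\|_X\le Lc_1h\le Bh^{2/3},\qquad[Mx]=-gAy+O(h^{5/3}). \tag{2.5}$$
Since $h^{5/3}\le h^{1/6}g$, we have $N(Mx)\le g/5$ for small $h$. By (2.3),
$$v=R\Big(\tilde u,\frac g{1+a}\Big),\qquad\tilde u=\frac{u+aMx}{1+a}.$$
The function $\tilde u$ is a convex combination of $u$ and $Mx$. Hence $N(\tilde u)\le g/5$ and $\|\tilde u-\sigma\|_X\le Bh^{2/3}$. Lemma 2.2(ii) now gives $\|v-p\|_1\le c_1h$ and
$$[Mv]=-\frac g{1+a}A(I-aA)y+O(h^{5/3}).$$
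As $\|I-aA\|\le(1+a)\max\{1,\|A\|\}$, we get $N(Mv)\le g/5$ for small $h$, uniformly in $a$. A second use of (2.3) gives the stated form of the new iterate. The bound on $u^+$ follows by convexity, and (2.4) follows from $[u^+]/g^+=y+(b/g)[Mv]$. $\square$

**Lemma 2.4** *Suppose that (C1)–(C3) hold and $m\ge\operatorname{rank}A$. There are $\delta,c_2>0$ with the following property for all small $h$. Let $\|w-\sigma\|_X\le Bh^{2/3}$ and $|[w]|\le2\delta h$. Then Lemma 2.3 applies to every update of the sweep started from $(R(w,h),h)$. The sweep ends at $R(w^+,h^+)$, where $h^+=h^{3/2}$ and*
$$\|w^+-\sigma\|_X\le B(h^+)^{2/3},\qquad\frac{|[w^+]|}{h^+}\le\frac{|[w]|}h+c_2h^{1/6}. \tag{2.6}$$
*If $A$ is symmetric, the same holds for the real version.*

*Proof* Put $y_0=[w]/h$ and require $2\delta\le\delta_0$. None of the implied constants below depends on $\delta$. We follow the four steps of the sweep.

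*Step 1.* The width at $x^j$ is $2^{-j}h$. By induction from (2.4), the corresponding vector is
$$y_j=(I-A)^jy_0+O(h^{2/3}),\qquad0\le j\le m+1 .$$
It has norm at most $\delta_0$ if $\delta$ and $h$ are small, so the induction continues. From (2.5),
$$[d_j]=(I-A)^je+O(h^{5/3}),\qquad\|d_j\|_X=O(h),\qquad e:=\frac h2(I+A)Ay_0 . \tag{2.7}$$

*Step 2.* The set $S=\{|w|<h\}$ consists of $k$ intervals. The $i$th contains $t_i$ and has length between two fixed positive multiples of $h$. On this interval, for any $c\in\mathbb R^{m+1}$, the function $d=\sum_jc_jd_j$ differs from $d(t_i)$ by $O(h^2|c|)$. Put $\Phi(c)=h^{-1/2}\|d\|_{L^2(S)}$. Then (2.7) gives
$$\Phi(c)=O\big(|q_c(A)e|+h^{5/3}|c|\big),\qquad|q_c(A)e|=O\big(\Phi(c)+h^{5/3}|c|\big). \tag{2.8}$$

Apply the Cayley–Hamilton theorem to the invertible restriction of $A$ to its range. This gives a fixed polynomial $q^*$ of degree at most $m$ with $q^*(0)=1$ and $q^*(A)A=0$. Write $q^*=q_{c^*}$. Then $c^*$ is feasible in (2.1), and $q^*(A)e=0$.

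The objective of (2.1), divided by $h$, is $\Phi(c)^2+h^{10/3}|c|^2$. By (2.8), its value at $c^*$ is $O(h^{10/3})$. Hence the minimizer satisfies
$$|c|=O(1),\qquad|q_c(A)e|=O(h^{5/3}).$$
The $\theta_l$ are the roots of the monic polynomial $z^mq_c(1/z)$, so $|\theta_l|=O(1)$.

Let $\hat\theta_l=\alpha_l+i\operatorname{Im}\theta_l$, or $\hat\theta_l=\alpha_l$ in the real version, and put $\hat q(z)=\prod_l(1-\hat\theta_lz)$. The factors of $q_c(A)$ commute. By Lemma 2.1(iii), replacing each $\theta_l$ by $\theta_l^*$ in turn does not increase $|q_c(A)e|$. Since $|\hat\theta_l-\theta_l^*|\le h$ and $|e|=O(h)$, we obtain $|\hat q(A)e|=O(h^{5/3})$. The invertibility of $I+A$ gives
$$A\hat q(A)y_0=O(h^{2/3}). \tag{2.9}$$

*Step 3.* For $E(0,\alpha_l)$, the matrix in (2.4) is $I-\alpha_lA$. For a nonreal pair we have $b/(1+a)=2\alpha_l$, and the matrix is
$$I-2\alpha_lA+\nu_lA^2=(I-\hat\theta_lA)(I-\overline{\hat\theta_l}A).$$
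These matrices and the parameters $b$ are $O(1)$. Thus $g$ stays above a fixed positive multiple of $h$, and the vectors $y$ remain $O(\delta+h^{2/3})$. We now fix $\delta$ so small that they have norm at most $\delta_0$ for all small $h$. Then Lemma 2.3 applies throughout, and Step 3 ends with
$$y'=\hat q(A)(I-A)^{m+1}y_0+O(h^{2/3}).$$
By (2.9), $Ay'=O(h^{2/3})$. Lemma 2.1(ii) then gives $y'-\Pi y'=O(h^{2/3})$ and $\Pi y'=\Pi y_0+O(h^{2/3})$. In particular, $|y'|\le|y_0|+O(h^{2/3})$.

*Step 4.* For small $h$ we have $g>h^{3/2}$, so the new width is $h^+$. Here $b\le h^{-1/2}$ and $b/g\le h^{-3/2}$. By (2.4),
$$\frac{[w^+]}{h^+}=y'-bAy'+O(h^{1/6})=y'+O(h^{1/6}).$$
This proves the second inequality in (2.6).

For the first, note that every update satisfies
$$\frac{u^+-\sigma}{g^+}=\frac{u-\sigma}g+\Big(\frac1{g^+}-\frac1g\Big)(Mv-\sigma),\qquad\|Mv-\sigma\|_X\le\frac{Bh}2 .$$
Summing over the sweep gives, for small $h$,
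$$\|w^+-\sigma\|_X\le Bh^{7/6}+\frac{Bh}2\le Bh=B(h^+)^{2/3}.\qquad\square$$

**Theorem 2.1** *Suppose that (C1)–(C3) hold and $m\ge\max\{1,\operatorname{rank}A\}$. There are $\delta>0$ and $h_*\in(0,1)$ such that, whenever*
$$x_0=R(w,h_0),\qquad h_0\le h_*,\qquad\|w-\sigma\|_X\le h_0^{2/3},\qquad|[w]|\le\delta h_0, \tag{2.10}$$
*the iterates of (1.1) generated by Algorithm 2.1 satisfy*
$$\|x_n-p\|_1\le c_1\,h_0^{\,(3/2)^{\lfloor n/(2m+2)\rfloor}},\quad\forall n\ge0. \tag{2.11}$$
*In particular, they converge with R-order at least $(3/2)^{1/(2m+2)}$. If $A$ is symmetric, the same holds for the real version.*

*Proof* Sweep $s=0,1,\dots$ uses $h_s=h_0^{(3/2)^s}$. Take $\delta$ from Lemma 2.4. Choose $h_*$ so small that the lemma applies and $c_2\sum_sh_s^{1/6}\le\delta$.

By induction from (2.6), sweep $s$ starts at a ramp $R(w_s,h_s)$ with $\|w_s-\sigma\|_X\le Bh_s^{2/3}$ and $|[w_s]|\le2\delta h_s$. By Lemma 2.3, every update of that sweep starts within $L^1$ distance $c_1h_s$ of $p$. The update starting at $x_n$ belongs to a sweep with $s\ge\lfloor n/(2m+2)\rfloor$. $\square$

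### 2.2 Global convergence

Condition (2.10) involves the unknown solution. We therefore try a sequence of starting pairs and monitor each attempt with the gap function
$$G(x)=\max_{z\in C}\langle Mx,x-z\rangle=\langle Mx,x\rangle+\|Mx\|_1 .$$
It vanishes exactly at the solutions. By (C1), it is Lipschitz on $C$ for the $L^1$ norm.

---

**Algorithm 2.2**

**Initialization:** Take a procedure that generates pairs $(\hat x_j,\hat h_j)\in C\times(0,\infty)$, and positive integers $m_j$. Put $j=1$.

**Step 1.** Generate $(\hat x_j,\hat h_j)$. If $\hat h_j>1/2$, go to Step 3.

**Step 2.** Run Algorithm 2.1 from this pair with $m=m_j$. Continue as long as each sweep, with input $(x,h)$ and output $x^+$, satisfies
$$\|x^+-x\|_1+G(x^+)\le\sqrt h. \tag{2.12}$$

**Step 3.** Discard the attempt, replace $j$ by $j+1$, and go to Step 1.

---

We assume that $\{m_j\}$ takes some fixed value $m\ge\operatorname{rank}A$ infinitely often. The sequence $1,1,2,1,2,3,\dots$ does so for every problem.

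Call the pairs *admissible* if $\hat h_j\to0$ and, for large $j$,
$$\hat x_j=R(w_j,\hat h_j),\qquad\|w_j-\sigma\|_X\le\hat h_j^{2/3},\qquad\text{with }[w_j]/\hat h_j\to0 .$$

**Lemma 2.5** *Under (C1) and (C2), there is $\gamma>0$ such that*
$$\langle\sigma,x-p\rangle\ge\gamma\|x-p\|_1^2,\quad\forall x\in C. \tag{2.13}$$
*The solution $p$ is unique, and $G(x)\ge\frac\gamma4\|x-p\|_1^2$ for all $x\in C$ sufficiently close to $p$.*

*Proof* By (C2), there is $\kappa$ such that $\{|\sigma|\le r\}$ has measure at most $\kappa r$ for all $r>0$. With $D=\|x-p\|_1$,
$$\langle\sigma,x-p\rangle=\int_\Omega|\sigma||x-p|\,dt\ge r(D-2\kappa r).$$
Taking $r=D/(4\kappa)$ gives (2.13). If $x$ is a solution, pseudomonotonicity gives $\langle\sigma,p-x\rangle\ge0$, so $x=p$.

For the last claim, put $s=\gamma D^2/(2\|\sigma\|_1)$ and $z=(1-s)p$. For small $D$, we have $z\in C$ and
$$\langle Mz,x-z\rangle=\langle\sigma,x-z\rangle+O(D^3)\ge\tfrac12\gamma D^2+O(D^3)\ge0 .$$
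Hence $\langle Mx,x-z\rangle\ge0$. It follows that
$$G(x)\ge\langle Mx,x-p\rangle\ge-s\langle Mx,p\rangle\ge\tfrac12s\|\sigma\|_1=\tfrac14\gamma D^2 .\qquad\square$$

**Lemma 2.6** *Suppose that (C1)–(C3) hold and that the pairs are admissible. Then Algorithm 2.2 discards only finitely many attempts. Let $\bar m$ be the value of $m$ in the remaining attempt. As $\varepsilon\to0$, its sweep outputs are, and stay, within $L^1$ distance $\varepsilon$ of $p$ after a total of at most*
$$(2\bar m+2)\log_{3/2}\log(1/\varepsilon)+O(1) \tag{2.14}$$
*evaluations of $M$. If $A$ is symmetric, the same holds for the real version.*

*Proof* For large $j$ with $m_j=m$, condition (2.10) holds. By the proof of Theorem 2.1, the left side of (2.12) is then $O(h)$ in every sweep, with a constant independent of $j$. Such an attempt is never discarded if $j$ is large enough.

So some attempt runs forever, after a finite amount of earlier work. Its sweep inputs $x^{(s)}$ satisfy $\|x^{(s+1)}-x^{(s)}\|_1\le\sqrt{h_s}$ and $G(x^{(s)})\to0$. They converge to a solution, which is $p$ by Lemma 2.5. Since $h_0\le1/2$,
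$$\|x^{(s)}-p\|_1\le\sum_{l\ge s}\sqrt{h_l}=O\big(2^{-(3/2)^s/2}\big).$$
The evaluation needed for (2.12) is the first one of the next sweep. This gives (2.14). $\square$

**Theorem 2.2** *Suppose that (C1)–(C3) hold. From any $z_0\in C$, generate*
$$\bar z_j=P_C(z_j-\tau_jMz_j),\qquad z_{j+1}=P_C(z_j-\tau_jM\bar z_j),$$
*where the $\tau_j$ lie in a compact subset of $(0,\infty)$ and $\tau_j\|Mz_j-M\bar z_j\|\le\mu\|z_j-\bar z_j\|$ for a fixed $\mu\in(0,1)$. Unless some $z_j$ equals $p$, the pairs*
$$\hat h_j=G(z_j)^{1/3},\qquad\hat x_j=P_C(-Mz_j/\hat h_j)$$
*are admissible. Hence Algorithm 2.2 has the complexity (2.14).*

Backtracking from a fixed trial step produces such $\tau_j$, so this method needs no constant of the problem.

*Proof* We first show that $z_j\to p$. By pseudomonotonicity and Lemma 1.1(i), $\|z_j-p\|$ is nonincreasing and $\|z_j-\bar z_j\|\to0$.

Suppose that $\|z_j-p\|$ has a positive limit. By (2.13), $\langle\sigma,\bar z_j-p\rangle$ is bounded below by a positive number for $j\ge j_0$. Hence there is $s\in(0,1)$ such that
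$$\langle My,\bar z_j-y\rangle\ge0,\quad\forall y\in(1-s)p+sC,\ j\ge j_0 .$$
By pseudomonotonicity and Lemma 1.1(i), $\|z_j-y\|$ is nonincreasing for $j\ge j_0$ and each such $y$. Take $l>j\ge j_0$ and $y=(1-s)p+sz_j$. Expanding $\|z_l-y\|^2\le\|z_j-y\|^2$ gives
$$s\|z_l-z_j\|^2\le(1-s)\big(\|z_j-p\|^2-\|z_l-p\|^2\big).$$
Thus $\{z_j\}$ converges. Its limit is a solution because $\|z_j-\bar z_j\|\to0$. This contradicts the uniqueness of $p$.

Therefore $z_j\to p$ and $\hat h_j\to0$. By Lemma 2.5, $w_j=Mz_j$ satisfies
$$\|w_j-\sigma\|_X\le L\|z_j-p\|_1=O(\hat h_j^{3/2}).$$
Since $[\sigma]=0$, the pairs are admissible. $\square$

In Theorem 2.2, the passage from $z_j$ to $\hat x_j$ is the only step of the retained sequence that is not of the form (1.1). It can be removed under one more condition.

**(C4)** The operator $M$ is the gradient of a convex function $J$, and $A$ is symmetric positive definite.

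**Lemma 2.7** *Suppose that (C1)–(C4) hold. Let $z_0\in C\cap X$, $0<\lambda\le1/(L|\Omega|)$ and $z_{n+1}=P_C(z_n-\lambda Mz_n)$. Then the pairs $(z_n,1/(\lambda n))$, $n\ge1$, are admissible.*

*Proof* Put $f_n=Mz_n$ and $\Delta_n=J(z_n)-J(p)$. Implied constants may depend on $z_0$ and $\lambda$, and $n$ is always large.

*(a) Preliminary estimates.* The operator $M$ is $L|\Omega|$-Lipschitz in $L^2$. By Lemma 1.1(ii), $\Delta_n$ is nonincreasing. Convexity and (2.13) give $\Delta_n\ge\gamma\|z_n-p\|_1^2$. Summing Lemma 1.1(ii) with $y=p$, we obtain
$$2\lambda n\Delta_{2n}\le\|z_n-p\|^2\le2\sqrt{\Delta_n/\gamma}.$$
So $(2n)^2\Delta_{2n}=O(\sqrt{n^2\Delta_n})$. This bounds $n^2\Delta_n$ along powers of two, and then for all $n$ by monotonicity. Consequently,
$$\|z_n-p\|_1=O(1/n),\qquad\|f_n-\sigma\|_X=O(1/n). \tag{2.15}$$

Let $Z_{n,i}=\{t:|t-t_i|<\Gamma/n\}$ and $Z_n=\bigcup_iZ_{n,i}$, where $\Gamma\ge2/(\lambda\min_i\rho_i)$ is a large constant. Outside $Z_n$ we have $|\sigma|\ge\Gamma\min_i\rho_i/(2n)$. For large $\Gamma$, each $f_l$ with $n/2\le l\le n$ has the sign of $\sigma$ there, and modulus at least $|\sigma|/2$. These steps drive the iterate to the bound, so
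$$z_n=z_{n+1}=p=-\operatorname{sign}f_n\quad\text{outside }Z_n . \tag{2.16}$$
Since $f_n=O(1/n)$ on $Z_n$,
$$\|z_{n+1}-z_n\|_1=O(n^{-2}),\qquad D_n:=\langle f_n,z_n-z_{n+1}\rangle=O(n^{-3}). \tag{2.17}$$
Also, $|z_{l+1}'|\le|z_l'|+\lambda|f_l'|$ a.e. By (2.15), $\|z_n'\|_\infty=O(n)$ and
$$|z_{n+1}'|\le\lambda\rho_in+O(\log n)\quad\text{a.e. on }Z_{n,i}. \tag{2.18}$$

*(b) We claim that $n[f_n]\to0$.* The function $f_n$ has one zero $\zeta_i$ in $Z_{n,i}$, and
$$|f_n(t)|=(\rho_i+O(1/n))\,|t-\zeta_i|,\qquad t\in Z_{n,i}.$$
Put $\pi_n=-\operatorname{sign}f_n$ and $u=|z_{n+1}-\pi_n|$. The function $u$ is Lipschitz on each side of $\zeta_i$ and vanishes outside $Z_n$. Moreover, $u'=0$ a.e. on $\{u=0\}$. Integration by parts on each side gives
$$\int_{Z_{n,i}}|t-\zeta_i|\,u\,dt\le\frac12\int_{Z_{n,i}\cap\{u>0\}}(t-\zeta_i)^2|u'|\,dt .$$
Together with (2.18), this yields
$$\langle f_n,z_{n+1}-\pi_n\rangle=\int_\Omega|f_n|u\,dt\le\Big(\frac n2+O(\log n)\Big)\lambda\int_{\{u>0\}}f_n^2\,dt .$$
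Where $u>0$, the projection is inactive and $z_n-z_{n+1}=\lambda f_n$. Since $f_n(z_n-z_{n+1})\ge0$ everywhere, $\lambda\int_{\{u>0\}}f_n^2\le D_n$. By (2.17),
$$\langle f_n,z_n-\pi_n\rangle\le\frac n2D_n+O(n^{-3}\log n).$$

On the other hand, $\langle f_n,z_n-p\rangle\ge\Delta_n$ by convexity. The functions $p$ and $\pi_n$ differ exactly between $t_i$ and $\zeta_i$, so $\langle f_n,p-\pi_n\rangle\ge c_3|[f_n]|^2$ for some $c_3>0$. By (C1) and (2.17), $\Delta_{n+1}\le\Delta_n-D_n+O(n^{-4})$. Combining these estimates gives
$$\Delta_{n+1}\le\Big(1-\frac2n\Big)\Delta_n-\frac{2c_3}n|[f_n]|^2+O(n^{-4}\log n).$$
After multiplication by $n(n-1)$, the terms in $\Delta$ telescope. Hence $\sum_nn|[f_n]|^2<\infty$.

By (2.17), $|[f_{n+1}]-[f_n]|\le c_4n^{-2}$. If $n|[f_n]|\ge\xi>0$, then $|[f_l]|\ge\xi/(2n)$ for $n\le l\le n+\xi n/(2c_4)$. These indices contribute at least $\xi^3/(8c_4)$ to the convergent series. This can happen for only finitely many $n$, which proves the claim.

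*(c) We claim that $[z_n]\to0$.* Fix $\omega\in(0,1)$ and put $n'=\lfloor\omega n\rfloor$. By (b) and (2.15),
$$|f_l(t)-\sigma(t)|=o(1/n)\quad\text{uniformly for }t\in Z_n,\ n'\le l\le n. \tag{2.19}$$
Since $\operatorname{clip}$ is nonexpansive, it follows that, uniformly on $Z_n$,
$$z_n(t)=\operatorname{clip}\big(z_{n'}(t)-\lambda(n-n')\sigma(t)\big)+o(1).$$
In particular, $z_{n'}(t_i)=z_n(t_i)+o(1)$. On $Z_{n,i}$, both $z_{n'}(t)-z_{n'}(t_i)$ and $n'\sigma(t)$ are $O(\omega)$. Letting $n\to\infty$ and then $\omega\to0$, we obtain
$$\sup_{t\in Z_{n,i}}\Big|z_n(t)-\operatorname{clip}\big(z_n(t_i)-\lambda n\sigma'(t_i)(t-t_i)\big)\Big|\to0. \tag{2.20}$$
By (2.2),
$$\int_{Z_{n,i}}(z_n-p)\,dt=\frac{2z_n(t_i)}{\lambda n\rho_i}+o(1/n).$$
Now (C3) and (2.16) give $\lambda n[f_n]=A[z_n]+o(1)$. The claim follows from (b), since $A$ is invertible.

*(d) The iterates are ramps.* Suppose that $t\in Z_n$ and $|z_n(t)|=1$. By (c) and (2.20), $z_n(t)=p(t)$ and $\lambda n|\sigma(t)|\ge1/2$. By (2.19), $f_n(t)$ has the sign of $\sigma(t)$. Together with (2.16), this gives $n_0$ such that $z_nf_n\le0$ wherever $|z_n|=1$, for all $n\ge n_0$.

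Consequently, for $n\ge n_0$, any representation $z_n=P_C\phi$ implies $z_{n+1}=P_C(\phi-\lambda f_n)$. By induction, $z_n=R(w_n,1/(\lambda n))$, where
$$w_n=\frac1{\lambda n}\Big(\lambda\sum_{l=n_0}^{n-1}f_l-z_{n_0}\Big).$$
By (2.15), $\|w_n-\sigma\|_X=O(n^{-1}\log n)$. Since $|z_n(t_i)|<1$, we also have $\lambda n[w_n]=-[z_n]\to0$. $\square$

**Theorem 2.3** *Suppose that (C1)–(C4) hold. Let $z_0\in C$ be Lipschitz, $0<\lambda\le1/(L|\Omega|)$ and $m\ge k$. Consider the gradient projection method that takes $N$ steps of size $\lambda$ from $z_0$, and then follows the real version of Algorithm 2.1 with $x_0=z_N$ and $h_0=1/(\lambda N)$. For every sufficiently large $N$, it satisfies (2.11).*

*The real version of Algorithm 2.2, applied to the pairs $(z_j,1/(\lambda j))$, needs no knowledge of $N$. It retains a single gradient projection orbit from $z_0$ and has the complexity (2.14).*

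*Proof* By Lemma 2.7, condition (2.10) holds for all large $N$. Apply Theorem 2.1 and Lemma 2.6. $\square$

### 2.3 Lower bounds

We first show that very long steps cannot be avoided.

**Proposition 2.1** *Suppose that (C1) and (C2) hold and $x_0\in C\cap X$. There is $c>0$ such that every orbit of (1.1) from $x_0$ satisfies*
$$\|x_n-p\|_1\ge\frac c{1+\eta_0+\dots+\eta_{n-1}} .$$

*Proof* The set $M(C)$ is bounded in $X$, so $\|x_n'\|_\infty=O(1+\sum_{l<n}\eta_l)$. Since $p$ jumps by $2$ at $t_1$,
$$|x_n-p|(t_1+s)+|x_n-p|(t_1-s)\ge2-2s\|x_n'\|_\infty$$
whenever $s>0$ and $t_1\pm s\in I_1$. Integrate over those $s$ for which also $2s\|x_n'\|_\infty\le1$. $\square$

Thus bounded steps give at best the rate $1/n$, and steps of at most geometric growth give at best a linear rate.

Next, call a method *deterministic and local* if it starts at a fixed $x_1$ and each $x_{n+1}$ is determined by the germs of $M$ at $x_1,\dots,x_n$. This allows the use of all values and derivatives of $M$ at those points. The following adversary argument is of a kind familiar from scalar root finding (cf. Brent et al. 1973).

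**Theorem 2.4** *Let $\Omega=[-1,1]$. There is an absolute constant $c>0$ with the following property. For every deterministic local method, there is an operator satisfying (C1)–(C4) with $k=L=\rho_1=1$, $|t_1|\le1/4$ and $A\in[1/2,3/2]$, for which*
$$\|x_n-p\|_1\ge\exp(-c\,2^n),\quad\forall n\ge1 .$$

*Proof* Consider
$$(M_\varphi x)(t)=t+\varphi(s(x)),\qquad s(x)=\frac12\int_{-1}^1x\,dt,$$
where $\varphi\in C^2(\mathbb R)$, $1/2\le\varphi'\le3/2$ and $|\varphi''|\le1/2$. This operator is the gradient of a convex function. Let $r$ be the root of $r+\varphi(r)=0$. If $|r|\le1/4$, then $p(t)=-\operatorname{sign}(t-r)$ is the solution and $s(p)=r$. All the stated conditions then hold, with $K=\varphi'(r)/2$ and $A=\varphi'(r)$.

Fix a $C^2$ function $\psi$ supported in $[-1,1]$, equal to $1$ on $[-1/2,1/2]$, and satisfying $|\psi'|,|\psi''|\le b$ for some $b\ge1$. Define
$$\ell_0=1,\qquad\kappa_n=\frac{2^{-n}\ell_n^2}{4b},\qquad\ell_{n+1}=\frac{\kappa_n}5 .$$
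We construct functions $\varphi_n$, with corresponding roots $r_n$, such that the first $n$ queries of the method on $M_{\varphi_n}$ satisfy
$$|s(x_l)-r_n|\ge2\ell_n,\qquad1\le l\le n. \tag{2.21}$$

Start with $\varphi_0(s)=s$. Given $\varphi_n$, consider the two functions
$$\varphi_n(s)\pm\kappa_n\psi\big((s-r_n)/\ell_n\big).$$
Each changes the first and second derivatives by at most $2^{-n}/4$, so the required derivative bounds hold at every stage. By (2.21), both functions agree with $\varphi_n$ near $s(x_1),\dots,s(x_n)$. They therefore lead to the same $x_1,\dots,x_{n+1}$.

Their roots lie on opposite sides of $r_n$, at distances between $2\kappa_n/5$ and $2\kappa_n/3\le\ell_n/6$. One of them is at distance at least $2\ell_{n+1}$ from $s(x_{n+1})$. Choose the corresponding function as $\varphi_{n+1}$. Then (2.21) holds for $n+1$.

The intervals $[r_n-\ell_n,r_n+\ell_n]$ are nested, and lie in $[-1/4,1/4]$ for $n\ge1$. The functions $\varphi_n$ converge in $C^2$ to a function $\varphi$ that equals $\varphi_n$ outside the $n$th interval. Its root $r$ belongs to all these intervals. So the method makes the same queries on $M_\varphi$, and
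$$\|x_n-p\|_1\ge2|s(x_n)-r|\ge2\ell_n .$$
Finally, $\log(1/\ell_{n+1})=2\log(1/\ell_n)+n\log2+\log(20b)$ gives $\log(1/\ell_n)\le c\,2^n$. $\square$

**Remark 2.1** The four algorithms of Tan et al. (2021) cannot converge even linearly to a nonzero solution $p$, unless they terminate. In their notation, $x_{n+1}=(1-\tau_n-\sigma_n)u_n+\sigma_nq_n$, where $\sum\tau_n=\infty$, and they prove that $\|q_n-p\|\le\|u_n-p\|$ for large $n$. Hence
$$\tau_n\|p\|\le\|x_{n+1}-p\|+\|u_n-p\|\le\|x_{n+1}-p\|+(1+\phi)\|x_n-p\|+\phi\|x_{n-1}-p\|,$$
where $\phi$ is their bound on the inertial parameter. It follows that $\sum_n\|x_n-p\|=\infty$.

## 3 Applications

The following examples are worked out analytically.

**Example 3.1** (Terminal cost problems and games) Consider the linear system
$$\dot\zeta=Q(t)\zeta+W(t)x(t),\qquad\zeta(t)\in\mathbb R^d,\quad0\le t\le T,$$
with a fixed initial state and box-constrained controls. This is the setting of problem (3.1) of Tan et al. (2021). Suppose that $Q$ and $W'$ are Lipschitz. Then
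$$\zeta(T)=\zeta_*+\int_\Omega b(t)x(t)\,dt,$$
where $b:\Omega\to\mathbb R^d$ has a Lipschitz derivative.

Let $F:\mathbb R^d\to\mathbb R^d$ be pseudomonotone with a locally Lipschitz derivative, and put $(Mx)(t)=b(t)^{\mathsf T}F(\zeta(T))$. Then (C1) and (C3) hold, with
$$K(t,s)=b(t)^{\mathsf T}F'(\zeta_p(T))\,b(s),$$
where $\zeta_p$ is the trajectory of the solution. In particular, $\operatorname{rank}A\le d$. Whenever (C2) holds, Theorem 2.2 applies with $m=d$, whatever the number of switches.

The choice $F=\nabla\Phi$ covers convex and pseudoconvex terminal costs $\Phi$. If $\Phi$ is convex, $\nabla^2\Phi(\zeta_p(T))$ is positive definite and the vectors $b(t_i)$ are linearly independent, then (C4) holds too. The choice $F=(\nabla_1\Phi,-\nabla_2\Phi)$ covers open-loop zero-sum games in which each player steers a separate linear system and the terminal payoff is convex–concave.

**Example 3.2** (Rocket car) For Example 3.4 of Tan et al. (2021),
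$$\Omega=[0,2],\qquad(Mx)(t)=t-2+2\int_0^2x\,ds,\qquad\sigma(t)=t-1.2,\qquad A=4 .$$
Conditions (C1)–(C4) hold, so Theorem 2.3 applies with $m=1$.

The mechanism is explicit here. Let $x=R(t-\tau,h)$, where $[\tau-h,\tau+h]\subset\Omega$ and $5|\tau-1.2|\le h$. Then $Mx=t-6+4\tau$, and its zero lies in $[\tau-h,\tau+h]$. A gradient projection step of size $1/(4h)$ gives $R(\sigma,4h/5)$. A further step of any size $\eta$ has $L^1$ error exactly $(\eta+5/(4h))^{-1}$.

**Example 3.3** (The role of the second step size) On two copies of $[-1,1]$, write $x=(x^{(1)},x^{(2)})$ and consider the bilinear game with
$$Mx=\Big(t+\frac12\int x^{(2)},\ \ t-\frac12\int x^{(1)}\Big),\qquad A=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
For a ramp $x=R(t+e,g)$ with $e\in\mathbb R^2$ and both transition intervals inside $(-1,1)$, we have $Mx=t-Ae$ exactly. As long as (2.3) applies and the transition intervals stay inside, an update with a fixed step ratio $b=\beta a$ multiplies $|e|$ by
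$$\frac{|1+a-\beta a^2-i\beta a|}{(1+a)(1+\beta a)} .$$
For each $\beta>0$, this function of $a\ge0$ is continuous and positive, and tends to $1$ as $a\to\infty$. It is therefore bounded away from zero. Since $\|x-p\|_1\ge2|e|$, such an orbit with $e\ne0$ converges at best linearly.

In contrast, the factor for $E(a,1)$ tends to zero as $a\to\infty$. This explains why Algorithm 2.1 lets the ratio vary. We claim no lower bound for fixed-ratio orbits that leave this regime.

## 4 Conclusions

Under (C1)–(C3), two step sizes computed from past operator values give the extragradient method the complexity $O(\log\log(1/\varepsilon))$. This holds locally from suitable ramps, and globally with a safeguard and one re-initialization. Under (C4), the gradient projection method attains the same order from every feasible Lipschitz starting point through its step sizes alone. The order is optimal among deterministic local methods.

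The results are asymptotic, and concern the function space problem in exact arithmetic. The additive constant in (2.14) depends on the problem and the starting point. Singular arcs, multiple zeros of the switching function and switching surfaces in higher dimensions are not covered. We do not know whether the re-initialization can be removed without (C4), or whether the second projection can be replaced by a projection onto a half-space.
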